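# A sharp phase transition in statistical inference of sparse vector autoregressive time series with white noise innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse, stable vector autoregression with independent innovations can be estimated at the rate $\sqrt{\log d/T}$. This paper determines when the same is true if the innovations are only white noise whose coordinates have dependence of polynomial decay order $\alpha$. Suppose the coefficient matrix has at most $s$ non-zero entries per row, its powers decay like $\rho^k$, the dimension is $d=T^{\alpha_d}$, and enough moments exist. The minimax entrywise error has order $\sqrt{\log T/T}$ if $\alpha_d\log(\rho^2s)<(2\alpha+1)\log s$. It has order $(\log T)^{-2\alpha}$ if the inequality is reversed. In the first regime we construct asymptotically exact simultaneous confidence intervals, with no minimum signal condition and no sparse inverse covariance matrix. In the second regime no method converges at a polynomial rate, even if the support is known. The transition does not occur for martingale difference innovations.

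**Key words:** Vector autoregressive time series, White noise, High-dimensional data, Minimax rate, Phase transition, Bootstrap algorithm.

## 1 Introduction

Consider the vector autoregressive (VAR) model
$$x^{(t)}=Ax^{(t-1)}+\epsilon^{(t)},\qquad x^{(t)},\epsilon^{(t)}\in\mathbf R^d,\quad t\in\mathbf Z. \tag{1}$$
The innovations are white noise: they are centered, serially uncorrelated, and have a common covariance matrix $\Sigma$. They may be dependent and non-stationary.

Zhang (2023) argued that this is the right setting for high-dimensional inference. White noise is what the Wold decomposition provides, and it is what residual diagnostics can test. That paper sets out to assume that $A$ is sparse and that the *innovations* are $(m,\alpha)$-short range dependent. Its theorems, however, assume short range dependence of the *observations*.

The link between the two is its Lemma 1(4), which requires $\rho^2s<1$, where $\rho$ bounds the spectral norm of $A$ and $s$ is the row sparsity. With four non-zero entries per row, this already forces $\rho<1/2$. A remark there suggests, on the basis of simulations, that the condition can be relaxed.

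We determine what can be learned when dependence conditions are placed on the innovations alone. Put
$$\lambda=\max\Big\{0,\ \frac{\log(\rho^2s)}{\log s}\Big\}.$$
For $d=\lceil T^{\alpha_d}\rceil$ and sufficiently many moments, the minimax rate for the largest entrywise error is
$$\varepsilon_T=\begin{cases}\sqrt{\log T/T}&\text{if }\lambda\alpha_d<2\alpha+1\quad(\text{subcritical}),\\ (\log T)^{-2\alpha}&\text{if }\lambda\alpha_d>2\alpha+1\quad(\text{supercritical}).\end{cases} \tag{2}$$
Thus the parametric rate is available in every polynomial dimension if and only if $\rho^2s\le1$.

**Example 1.** Let the graph of $A$ be an $s$-ary tree of depth $H$, directed towards the root, with weights $\rho/\sqrt s$. Uncorrelated noise at the leaves reaches the root damped by $\rho^H$. A disturbance shared by all leaves is multiplied by $(\rho^2s)^{H/2}$. The same competition produces the threshold of Kesten and Stigum (1966) for branching processes.

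If $\rho^2s>1$, a shared disturbance can be too small to violate any coordinatewise condition and still dominate the root. The white noise assumption forces it to be rare, but among many trees it will occur somewhere. We show that it can then erase all information about a coefficient.

**Related literature:** Inference for a VAR of fixed dimension with uncorrelated, dependent errors is classical; see Francq and Raïssi (2007). In high dimension, Basu and Michailidis (2015), Han, Lu and Liu (2015), and Krampe, Kreiss and Paparoditis (2021) treat independent innovations. Masini, Medeiros and Mendes (2022) treat martingale differences.

Other work controls the dependence of the observed process. This is done through mixing (Wong, Li and Tewari, 2020; Wang and Tsay, 2023), near-epoch dependence (Adamek, Smeekes and Wilms, 2023), or functional dependence (Zhang, 2023; Xu et al., 2026). Wang and Tsay also prove minimax lower bounds, which are polynomial in $T$ and driven by heavy tails. Zhang and Wu (2017) give sharp dimension conditions for the Gaussian approximation of the sample mean. We know of no earlier result showing that white noise innovations can make a stable sparse VAR impossible to estimate at a polynomial rate.

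**Our contribution:** We prove matching upper and lower bounds in both regimes of (2). Throughout the subcritical regime we give a bootstrap with uniformly exact coverage. We also show that least squares on the true support loses the parametric rate before the threshold is reached, so a different estimator is needed.

Several ingredients are borrowed:

- Using past residuals in place of past observations is related to Hannan and Rissanen (1982) and to lag augmentation (Hecq, Margaritella and Smeekes, 2023).
- Our initial estimator is a robust Yule–Walker estimator, as in Wang and Tsay (2023).
- The debiasing step follows Javanmard and Montanari (2014), and the resampling is a blockwise wild bootstrap (Shao, 2011).
- Meeting a moment constraint through a rare event goes back to Bahadur and Savage (1956).

**The structure of the remaining parts:** Section 2 describes the procedures. Section 3 defines the model class and studies how dependence passes from the innovations to the observations. Section 4 states the main results, and Section 5 concludes. All proofs are in the appendices.

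**Notation:** For a matrix, $|\cdot|_\infty$, $|\cdot|_2$ and $|\cdot|_{L_1}$ denote the largest absolute entry, the spectral norm and the largest absolute row sum. The $l$th row of $A$ is $A_{l\cdot}$, and $\iota_j$ is the $j$th unit vector. A vector is $s$-sparse if it has at most $s$ non-zero entries. We write $\|X\|_m=(\mathbf E|X|^m)^{1/m}$. Order symbols applied to matrices refer to $|\cdot|_\infty$. For an interval $I$ of integers,
$$\langle a^{(t)},b^{(t)}\rangle_I=|I|^{-1}\sum_{t\in I}a^{(t)}b^{(t)},\qquad \|a^{(t)}\|_I^2=\langle a^{(t)},a^{(t)}\rangle_I .$$
The positive constants $c,C$ depend only on the fixed parameters of the model class and may change between occurrences.

## 2 Setting and methodology

We observe $x^{(1)},\dots,x^{(T)}$ and know the sparsity bound $s$. For $d\times d$ matrices $V$ and $\Gamma$, let $\mathrm{Fit}(V,\Gamma)$ be a matrix whose $l$th row minimizes $|V_{l\cdot}-a^\top\Gamma|_\infty$ over $s$-sparse $a$. For fixed $s$ this takes polynomial time.

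Put
$$n=\lceil e^{\sqrt{\log T}}\rceil,\qquad \ell=\lfloor (T-2)/n\rfloor,\qquad \kappa=\lceil\log\log T\rceil.$$
Let $I_1,\dots,I_n$ be consecutive blocks of length $\ell$, starting at $t=3$. The *trimmed mean* of $n$ matrices is computed entrywise, by discarding the $\kappa$ largest and $\kappa$ smallest values and averaging the rest. For a candidate matrix $B$, define the residual autocovariances
$$G_b(B)=\frac1\ell\sum_{t\in I_b}(x^{(t)}-Bx^{(t-1)})(x^{(t-1)}-Bx^{(t-2)})^\top ,$$
and let $G(B)$ be their trimmed mean. Unlike the least squares score, $G_b(A)$ involves only two consecutive innovations.

**Algorithm 1 (Estimation).**

1. For $v=0,1$, let $\widehat\Gamma_v$ be the trimmed mean of the matrices $\ell^{-1}\sum_{t\in I_b}x^{(t)}x^{(t-v)\top}$. Set $A_0=\mathrm{Fit}(\widehat\Gamma_1,\widehat\Gamma_0)$.
2. Let $\widehat\Sigma$ be a positive semidefinite matrix nearest to $\widehat\Gamma_0-A_0\widehat\Gamma_0A_0^\top$ in $|\cdot|_\infty$.
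3. Iterate $A_{v+1}=\mathrm{Fit}(A_v\widehat\Sigma+G(A_v),\widehat\Sigma)$, and return $\widetilde A=A_\kappa$.

**Algorithm 2 (Simultaneous confidence intervals of level $1-\tau$).**

1. Put $\mu=(\log T)^{-2}$. Let the $j$th column $\widehat\omega_j$ of $\widehat\Omega$ minimize
$$\tfrac12\omega^\top\widehat\Sigma\omega-\iota_j^\top\omega+\mu|\omega|_1\quad\text{over }|\omega|_1\le\mu^{-2}. \tag{3}$$
Set $\widehat A=\widetilde A+G(\widetilde A)\widehat\Omega$.
2. Obtain $\widehat W_b$ by clipping the entries of $\sqrt\ell\,G_b(\widetilde A)$ to $[-\log T,\log T]$.
3. Draw independent standard normal $g_1,\dots,g_n$. Let $C^*_{1-\tau}$ be the conditional $1-\tau$ quantile of $|n^{-1/2}\sum_bg_b\widehat W_b\widehat\Omega|_\infty$.
4. Report the intervals $\widehat A_{lj}\pm C^*_{1-\tau}/\sqrt{n\ell}$.

In the supercritical regime, every block of a coordinate can be affected at once, and trimming no longer helps. There we use the following estimator.

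**Algorithm 3 (Corrected least squares).**

1. Let each row of $A^\circ$ be a best $s$-sparse least squares fit over $t=2,\dots,T$. Put $\widehat\epsilon^{(t)}=x^{(t)}-A^\circ x^{(t-1)}$.
2. Let $\Sigma^\circ$ and $G^\circ$ be the averages of $\widehat\epsilon^{(t)}\widehat\epsilon^{(t)\top}$ and $\widehat\epsilon^{(t)}\widehat\epsilon^{(t-1)\top}$ over $t=3,\dots,T$.
3. Return $\check A=\mathrm{Fit}(A^\circ\Sigma^\circ+G^\circ,\Sigma^\circ)$.

## 3 $(m,\alpha)$-short range dependent innovations

We use the framework of Wu (2005), in the non-stationary form of Zhang and Politis (2023). Let $e_t$, $t\in\mathbf Z$, be independent random elements, and put $\mathcal F_t=\sigma(e_v:v\le t)$. Suppose
$$\epsilon^{(t)}_i=g_i^{(t,T)}(\dots,e_{t-1},e_t).$$
Let $\epsilon_i^{(t,j)}$ be the same variable with $e_{t-j}$ replaced by an independent copy. Define $\delta^{(j)}=\sup_{i,t}\|\epsilon_i^{(t)}-\epsilon_i^{(t,j)}\|_m$.

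**Definition 1.** Fix an integer $s\ge2$ and constants $\rho\in(0,1)$, $\alpha>1$, $\alpha_d>0$, $m$ and $\Psi$. Let $d=\lceil T^{\alpha_d}\rceil$. The class $\mathcal P$ consists of the processes $x^{(t)}=\sum_{k\ge0}A^k\epsilon^{(t-k)}$ such that:

1. The rows of $A$ are $s$-sparse, and $|A^k|_2\le\Psi\rho^k$ for all $k\ge0$.
2. The innovations are white noise, and the eigenvalues of $\Sigma$ lie in $[1/\Psi,\Psi]$.
3. The innovations are $(m,\alpha)$-short range dependent: $\|\epsilon_i^{(t)}\|_m\le\Psi$ and $\sum_{j\ge k}\delta^{(j)}\le\Psi(1+k)^{-\alpha}$ for all $i$, $t$ and $k\ge0$.

Throughout, $m\ge m_0(s,\rho,\alpha,\alpha_d)$ and $\Psi\ge\Psi_0(m,\alpha)$ are sufficiently large constants. "With high probability" (w.h.p.) means with probability tending to one uniformly over $\mathcal P$.

Let $K=\lfloor\log T/(20\log s)\rfloor$. We split each observation into a near part and a remote part:
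$$x^{(t)}=u^{(t)}+r^{(t)},\qquad u^{(t)}=\sum_{k<K}A^k\epsilon^{(t-k)},\qquad r^{(t)}=A^Kx^{(t-K)}.$$
The near part is well behaved.

**Lemma 1.** *W.h.p., the following hold for every interval $I\subset[1,T]$ with $|I|\ge\ell$.*

1. *All sample second moments over $I$ of the coordinates of $\epsilon^{(t-v)}$ and $u^{(t-v)}$, $v=0,1,2$, including cross moments, are within $T^{-1/3}$ of their expectations.*
2. $\max_{l,j}|\langle\epsilon_l^{(t)},\epsilon_j^{(t-1)}\rangle_I|\le C\sqrt{\log T/|I|}$.

The remote part has variance $O(\rho^{2K})=O(T^{-c})$, but its higher moments may grow polynomially in $T$. In the subcritical regime it can be large only on a few blocks.

**Lemma 2.** *Suppose $\lambda\alpha_d<2\alpha+1$. W.h.p., for every $j$,*
$$\max_{v=0,1,2}\|r_j^{(t-v)}\|_{I_b}\le T^{-c}\quad\text{for all but at most }C\text{ blocks }I_b .$$

In both regimes the remote part is nearly orthogonal to the current innovation, however large it is. Define
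$$\phi=\sup_{i,t}\|\mathbf E(\epsilon_i^{(t)}\mid\mathcal F_{t-K})\|_m\le\Psi(1+K)^{-\alpha},\qquad \eta=\phi+T^{-1/3}.$$

**Lemma 3.** *W.h.p., for all $i$, all $2s^2$-sparse $h$, $v=1,2$, and all intervals $I\subset[1,T]$ with $|I|\ge T/2$,*
$$|\langle\epsilon_i^{(t)},h^\top x^{(t-v)}\rangle_I|\le C\eta\,\big(|h|_2+\|h^\top x^{(t-v)}\|_I\big).$$

## 4 Asymptotic results

**Theorem 1 (Phase transition).** *Suppose $\lambda\alpha_d\ne2\alpha+1$, and define $\varepsilon_T$ by (2). As $T\to\infty$,*
$$\inf_{B}\sup_{\mathcal P}\mathrm{Prob}(|B-A|_\infty\ge c\,\varepsilon_T)\to1,\qquad \inf_{B}\sup_{\mathcal P}\mathrm{Prob}(|B-A|_\infty>C\varepsilon_T)\to0,$$
*where $B$ ranges over all estimators.*

Theorem 1 follows from the next three theorems. Exact coverage, and nothing else, requires a non-degeneracy condition similar to Assumption 3 of Zhang (2023).

**Assumption N.** For all $l$ and all unit vectors $\omega$,
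$$\mathrm{Var}\Big((n\ell)^{-1/2}\sum_{t=3}^{n\ell+2}\epsilon_l^{(t)}\,\omega^\top\epsilon^{(t-1)}\Big)\ge\Psi^{-2}.$$
This holds automatically for independent innovations.

**Theorem 2.** *Suppose $\lambda\alpha_d<2\alpha+1$.*

1. *W.h.p., $|\widetilde A-A|_\infty\le C\sqrt{\log T/T}$.*
2. *For fixed $\tau\in(0,1)$, uniformly over the members of $\mathcal P$ that satisfy Assumption N,*
$$\mathrm{Prob}\big(\sqrt{n\ell}\,|\widehat A-A|_\infty\le C^*_{1-\tau}\big)\to1-\tau .$$
*Moreover, $C^*_{1-\tau}=O_p\big(\min\{|\Sigma^{-1}|_{L_1},\log^2T\}\sqrt{\log T}\big)$.*

**Theorem 3.** *For every $\alpha_d$, w.h.p.,*
$$|\check A-A|_\infty\le C\big(\phi^2+\sqrt{\log T/T}\big)\le C(\log T)^{-2\alpha}.$$

**Theorem 4.** *The lower bound in Theorem 1 holds. In the supercritical regime it holds on a family of strictly stationary models in which*

- *$|A|_2\le\rho$ and $|\Sigma-I|_2\to0$;*
- *the support of $A$ is known;*
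- *all non-zero coefficients are bounded away from zero.*

**Remark 1.** The midpoints of simultaneous confidence intervals form an estimator. In the supercritical regime, therefore, intervals shorter than $c(\log T)^{-2\alpha}$ have worst-case coverage tending to zero. The dimension condition of Zhang (2023), $\alpha_d<m\alpha/(2+24\alpha)$, reaches this regime when $\rho^2s>1$ and $m$ is large. This does not contradict the theorems of that paper. It shows that their assumption on the observations cannot be moved to the innovations, for any estimator.

**Remark 2.** If the innovations are martingale differences with respect to $\mathcal F_t$, then $\phi=0$, and Theorem 3 gives the parametric rate for all $\rho$, $s$ and $\alpha_d$. So the logarithmic rate is a cost of assuming only white noise. The innovations simulated by Zhang (2023) are all martingale differences, and those experiments could not reveal it.

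The next result concerns least squares on the true support, which equals a post-selection estimator whenever selection succeeds.

**Proposition 1.** *Let $0<\nu<1/2$ and $\lambda\alpha_d>2\alpha+1-2\nu$. There are models in $\mathcal P$ for which least squares on the true support has entrywise error at least $cT^{-\nu}$, with probability tending to one.*

**Remark 3 (Higher order).** Consider a VAR($p$) with fixed $p$ whose companion matrix $\mathbb A$ satisfies condition 1 of Definition 1. The stacked vector obeys $z^{(t)}=\mathbb A^pz^{(t-p)}+v^{(t)}$, and the last block row of $\mathbb A^p$ lists the coefficient matrices. The errors $v^{(t)}$ are short range dependent, uncorrelated at lags of $p$ or more, and have a well-conditioned covariance matrix.

Our upper bound proofs use uncorrelatedness only at multiples of the autoregressive lag. They therefore apply with lag one replaced by lag $p$ and $(s,\rho)$ replaced by $(s^p,\rho^p)$. This leaves $\lambda$ unchanged.

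## 5 Conclusion

Stability, sparsity and short range dependent white noise permit simultaneous inference at the parametric rate in every polynomial dimension if $\rho^2s\le1$. Otherwise they permit it up to the dimension $T^{(2\alpha+1)/\lambda}$, beyond which the optimal rate is $(\log T)^{-2\alpha}$. Our results keep $s$ fixed and take $m$ large. The boundary case $\lambda\alpha_d=2\alpha+1$, growing sparsity, and small $m$ are not treated.

## Appendix A. Proofs of lemmas in Section 3

Let $\xi^{(t)}$ be a scalar function of $(\dots,e_{t-1},e_t)$, and let $q\ge2$. Define $\delta_q^{(j)}(\xi)$ as in Section 3, using the $q$ norm, and put $\Theta_{q,k}(\xi)=\sum_{j\ge k}\delta^{(j)}_q(\xi)$.

Write $P_v=\mathbf E(\cdot|\mathcal F_v)-\mathbf E(\cdot|\mathcal F_{v-1})$. By Jensen's inequality, both $P_{t-j}\xi^{(t)}$ and
$$\mathbf E(\xi^{(t)}|e_{t-j},\dots,e_t)-\mathbf E(\xi^{(t)}|e_{t-j+1},\dots,e_t)$$
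have $q$ norm at most $\delta_q^{(j)}(\xi)$; see Wu (2005). Summing over $j$ gives the stated bound on $\phi$. For $S_I=\sum_{t\in I}\xi^{(t)}$, summation and Burkholder's inequality also give
$$\|S_I-\mathbf ES_I\|_q\le C|I|^{1/2}\Theta_{q,0}(\xi), \tag{A.1}$$
$$\|S_I-\mathbf E(S_I\mid e_t,t\in I)\|_q\le\sum_{k\ge1}\Theta_{q,k}(\xi). \tag{A.2}$$
For products, Hölder's inequality gives
$$\delta^{(j)}_{m/2}(\xi\xi')\le\sup_t\|\xi^{(t)}\|_m\,\delta_m^{(j)}(\xi')+\sup_t\|\xi'^{(t)}\|_m\,\delta_m^{(j)}(\xi).$$
Finally, the rows of $A^k$ are $s^k$-sparse, so
$$|A^k|_{L_1}\le\Psi\rho^k\min(s^k,d)^{1/2}. \tag{A.3}$$

**Proof of Lemma 1.** 1. By (A.3), $\sum_{k<K}|A^k|_{L_1}\le CT^{1/40}$. Hence each product in question has $\Theta_{m/2,0}\le CT^{1/20}$. By (A.1), its centered average has $m/2$ norm at most $CT^{1/20}\ell^{-1/2}=T^{-9/20+o(1)}$. For large $m$, Markov's inequality and a union bound over $O(d^2T^2)$ cases prove the claim.

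2. Let $\xi^{(t)}=\epsilon_l^{(t)}\epsilon_j^{(t-1)}$, $q=m/2$ and $L=|I|$. Then $\mathbf E\xi^{(t)}=0$. Since $\alpha>1$, the right side of (A.2) is bounded.

Cut $I$ into $\lceil L^{1/4}\rceil$ intervals of nearly equal length. Replace the sum over each by its conditional expectation given the $e_t$ in that interval. The total error has $q$ norm at most $CL^{1/4}$. The new variables $Y_i$ are independent and centered, and $\|Y_i\|_q\le CL^{3/8}$ by (A.1).

The Fuk–Nagaev inequality (Nagaev, 1979) states that
$$\mathrm{Prob}\Big(\Big|\sum Y_i\Big|>y\Big)\le C_qy^{-q}\sum\mathbf E|Y_i|^q+2\exp\Big(-c_qy^2\Big/\sum\mathbf EY_i^2\Big).$$
Hence, for $C_1\ge1$,
$$\mathrm{Prob}\big(|S_I|>C_1\sqrt{L\log T}\big)\le CL^{1/4-q/8}+2T^{-cC_1^2}. \tag{A.4}$$
Take $m$ and then $C_1$ large, and apply a union bound. ∎

**Proof of Lemma 2.** Splitting the sum at $k=\log d/\log s$ in (A.3) gives
$$\sum_k|A^k|_{L_1}\le Cd^{\lambda/2}\log d.$$
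Every coordinate of $r$ satisfies $\delta_m^{(v)}(r_j)\le\bar\delta_v:=\sum_{k\le v}|A^k|_{L_1}\delta^{(v-k)}$. Treating $k\le\ell/2$ and $k>\ell/2$ separately,
$$\Theta:=\sum_{v\ge\ell-1}\bar\delta_v\le Cd^{\lambda/2}(\log d)\,\ell^{-\alpha}+C\sqrt d\,\rho^{\ell/2}.$$
Subcriticality therefore gives $\Theta\ell^{-1/2}\le CT^{-3c_1}$, with $c_1>0$ independent of $m$.

Fix $j$ and $b$. Let $I_b^+$ be $I_b$ extended by two points to the left, and put $R=(r_j^{(t)})_{t\in I_b^+}$. With $I_0$ denoting the block before $I_1$, set
$$f_b=\ell^{-1/2}|R|_2,\qquad \bar f_b=\mathbf E(f_b\mid e_t,\ t\in I_{b-1}\cup I_b).$$

We use Theorem 2 of Boucheron et al. (2005). Let $f$ be a function of finitely many independent variables, let $f^{[i]}$ be obtained by resampling the $i$th, and let $\mathbf E'$ integrate over the resampled variable. Then
$$\|(f-\mathbf Ef)_+\|_m^2\le3m\|V\|_{m/2},\qquad V=\sum_i\mathbf E'(f-f^{[i]})_+^2 .$$
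Apply this to finitely many $e_i$ with $i$ preceding $I_{b-1}$, conditionally on all the others. Let $w=R/|R|_2$, with $w=0$ if $R=0$. Convexity of the norm and the Cauchy–Schwarz inequality give
$$\ell(f_b-f_b^{[i]})_+^2\le\Big(\sum_t|w_t|\,|R_t-R_t^{[i]}|\Big)^2\le\Theta\sum_tw_t^2\,\frac{(R_t-R_t^{[i]})^2}{\bar\delta_{t-i}},$$
where terms with $\bar\delta_{t-i}=0$ vanish. The vector $w$ does not involve the resampled variable, so
$$\ell V\le\Theta\max_t\sum_i\frac{\mathbf E'(R_t-R_t^{[i]})^2}{\bar\delta_{t-i}},\qquad \|V\|_{m/2}\le\ell^{-1}\Theta^2(\ell+2)^{2/m}.$$
Let the finite set of indices increase to all $i$ preceding $I_{b-1}$. The conditional mean converges to $\bar f_b$ by reverse martingale convergence and independence. For large $m$ we obtain $\|(f_b-\bar f_b)_+\|_m\le CT^{-2c_1}$. Thus w.h.p. $f_b\le\bar f_b+T^{-c_1}$ for all $j$ and $b$.

Next, $\mathbf E\bar f_b^2\le\mathbf Ef_b^2\le C\rho^{2K}\le CT^{-4c_2}$ for some $c_2>0$. Hence $\mathrm{Prob}(\bar f_b>T^{-c_2})\le CT^{-2c_2}$.

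The $\bar f_b$ with $b$ of a given parity are independent. So the probability that at least $2k$ of all the $\bar f_b$ exceed $T^{-c_2}$ is at most $2(CnT^{-2c_2})^k$. Since $n=T^{o(1)}$, this is $o(1/d)$ for a large constant $k$. ∎

**Proof of Lemma 3.** By Lemma 1,
$$|\langle\epsilon_i^{(t)},h^\top u^{(t-v)}\rangle_I|\le CT^{-1/3}|h|_2,\qquad \|h^\top u^{(t-v)}\|_I\le C|h|_2.$$
It therefore suffices to prove the lemma with $r$ in place of $x$. Write
$$\epsilon_i^{(t)}=\bar\epsilon_i^{(t)}+\sum_{k<K}P_{t-k}\epsilon_i^{(t)},\qquad \bar\epsilon_i^{(t)}=\mathbf E(\epsilon_i^{(t)}|\mathcal F_{t-K}).$$
Jensen's inequality gives $\delta_m^{(j)}(\bar\epsilon_i)\le\delta^{(j)}$, so $\Theta_{m/2,0}(\bar\epsilon_i^2)\le C\phi$. By (A.1), w.h.p.
$$\|\bar\epsilon_i^{(t)}\|_I^2\le\phi^2+\phi T^{-1/3}\le\eta^2\quad\text{for all }i\text{ and }I.$$
The Cauchy–Schwarz inequality then handles the term $\bar\epsilon_i$.

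For the other terms we use the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011). Fix $k<K$ and a support $J$. The variables $\zeta_t=P_{t-k}\epsilon_i^{(t)}$ are martingale differences for $(\mathcal F_{t-k})_t$, and $R_t=r_J^{(t-v)}$ is predictable. Put
$$\sigma_t^2=\zeta_t^2+\mathbf E(\zeta_t^2|\mathcal F_{t-k-1}),\qquad S=\sum_{t\in I}\zeta_tR_t,\qquad W=\mathrm{Id}+\sum_{t\in I}\sigma_t^2R_tR_t^\top.$$
The inequality $e^{y-y^2/2}\le1+y+y^2/2$ and successive conditioning give
$$\mathbf E\exp\{a^\top S-a^\top(W-\mathrm{Id})a/2\}\le1\quad\text{for every }a.$$
Integrating $a$ against the standard normal law yields
$$\mathbf E\big[(\det W)^{-1/2}\exp(S^\top W^{-1}S/2)\big]\le1 .$$

There are polynomially many choices of $(i,k,v,I,J)$. So w.h.p. $S^\top W^{-1}S\le\log\det W+C\log T$ for all of them. By Markov's inequality, w.h.p. also $\sigma_t^2\le T^{1/10}$ and $|R_t|_\infty\le Td$ throughout. Then $\log\det W\le C\log T$, and for $h$ supported on $J$,
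$$|I|^{-1}|h_J^\top S|\le C\sqrt{\log T}\;T^{-9/20}\big(|h|_2+\|h^\top r^{(t-v)}\|_I\big).$$
Summing over $k<K$ completes the proof. ∎

## Appendix B. Proofs of theorems in Section 4

We begin with two deterministic facts.

First, suppose $\Gamma$ is within $o(1)$, in $|\cdot|_\infty$, of a symmetric matrix whose eigenvalues are at least $1/\Psi$. Then
$$|\mathrm{Fit}(V,\Gamma)-A|_\infty\le C|V-A\Gamma|_\infty. \tag{B.1}$$
Indeed, a row $h^\top$ of the difference is $2s$-sparse and satisfies $|h^\top\Gamma|_\infty\le2|V-A\Gamma|_\infty$. Also $c|h|_2^2\le h^\top\Gamma h\le\sqrt{2s}\,|h|_2|h^\top\Gamma|_\infty$.

Second, suppose $|v_b|\le V$ for all $b$, and $|y_b-a-v_b|\le\zeta$ for all but $\kappa$ values of $b$. Then
$$\text{the trimmed mean of the }y_b\text{ equals }\ a+n^{-1}\textstyle\sum_bv_b+O(\zeta+\kappa V/n). \tag{B.2}$$
This holds because every retained value is within $V+\zeta$ of $a$, and at most $3\kappa$ indices are discarded or exceptional.

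**Proof of Theorem 2, part 1.** Work on the events of Lemmas 1 and 2. Call a block *good for $j$* if the bound of Lemma 2 holds on it.

Consider a sample second moment of coordinates of $x^{(t-v)}$ and $\epsilon^{(t-v)}$, $v\le2$, over a block that is good for the coordinates of $x$ involved. By the Cauchy–Schwarz inequality, it is within $CT^{-c}$ of its expectation. We may assume $c<1/2$.

By (B.2), $\widehat\Gamma_v=\Gamma_v+O(T^{-c})$, where $\Gamma_v=\mathbf Ex^{(t)}x^{(t-v)\top}$. Since $\Gamma_1=A\Gamma_0$ and $\Gamma_0=\Sigma+A\Gamma_0A^\top$, (B.1) gives
$$A_0=A+O(T^{-c}),\qquad \widehat\Sigma=\Sigma+O(T^{-c}).$$

Let $B$ have $s$-sparse rows, with $D=A-B=O(T^{-c})$. Its residuals are $\epsilon^{(t)}+Dx^{(t-1)}$. For each $(l,j)$, all but $C$ blocks are good for every coordinate in the supports of $D_{l\cdot}$ and $D_{j\cdot}$. On those blocks, expanding the product gives
$$G_b(B)_{lj}=G_b(A)_{lj}+(D\Sigma)_{lj}+O(T^{-c}|D|_\infty). \tag{B.3}$$
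Here we used $\mathbf Ex^{(t-1)}\epsilon^{(t-1)\top}=\Sigma$ and $\mathbf E\epsilon^{(t)}x^{(t-2)\top}=0$.

Put $\bar G=n^{-1}\sum_bG_b(A)$. Lemma 1 gives $G_b(A)=O(\sqrt{\log T/\ell})$ and $\bar G=O(\sqrt{\log T/T})$. By (B.2), simultaneously for all such $B$,
$$G(B)=\bar G+D\widehat\Sigma+O\big(T^{-c}|D|_\infty+n^{-1/3}T^{-1/2}\big). \tag{B.4}$$
Now (B.1) and induction give
$$|A_{v+1}-A|_\infty\le C\sqrt{\log T/T}+CT^{-c}|A_v-A|_\infty.$$
Since $\kappa\to\infty$, part 1 follows. ∎

**Proof of Theorem 2, part 2.**

*Step 1: the weights.* Let $\omega_j$ solve (3) with $\Sigma$ in place of $\widehat\Sigma$, and let $\Omega$ have columns $\omega_j$. The two criteria differ by $O(T^{-c}\mu^{-4})$ on the feasible set. Comparison with $\omega=0$ shows that both minimizers satisfy
$$|\omega|_2^2/(2\Psi)+\mu|\omega|_1\le|\omega|_2+o(1).$$
Hence $|\omega|_2\le C$ and $|\omega|_1\le C/\mu$, and the constraint is inactive.

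The optimality conditions give $|\widehat\Sigma\widehat\omega_j-\iota_j|_\infty\le\mu$, with equality in each coordinate of the support. The same holds for $\Sigma$ and $\omega_j$. Thus, for either minimizer, $\Sigma\omega-\iota_j$ has bounded Euclidean norm, and its entries on the support are at least $\mu/2$ in absolute value. Both supports therefore have size at most $C\mu^{-2}$.

Strong convexity gives $|\widehat\omega_j-\omega_j|_2^2\le CT^{-c}\mu^{-4}$. Consequently $|\widehat\omega_j-\omega_j|_1\le T^{-c}$, for a smaller $c$. We also have $|\omega_j|_2\ge(1-\mu)/\Psi$. Finally, $|\omega_j|_1\le|\Sigma^{-1}\iota_j|_1$, because $\Sigma^{-1}\iota_j$ minimizes the unpenalized criterion.

Now take $D=A-\widetilde A$ in (B.4). Since $D(\widehat\Sigma\widehat\Omega-I)=O(\mu\sqrt{\log T/T})$ and $n$ exceeds every power of $\log T$, w.h.p.
$$\sqrt{n\ell}\,(\widehat A-A)=\sqrt{n\ell}\,\bar G\,\Omega+O\big((\log T)^{-3/2}\big). \tag{B.5}$$

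*Step 2: independent blocks.* Define $W_b$ by taking $\mathbf E(\sqrt\ell\,G_b(A)\mid e_t,t\in I_b)$, clipping its entries at $\pm\log T$, and centering. By (A.1), (A.2) and (A.4), the entries of $W_b-\sqrt\ell\,G_b(A)$ are $O(T^{-c})$, both in $L^2$ and uniformly w.h.p.

The matrices $Y_b=W_b\Omega$ are independent and centered, with entries bounded by $L=C\log^3T$. The leading term of (B.5) may be replaced by $Y=n^{-1/2}\sum_bY_b$. By Assumption N and (A.1),
$$c\le\mathrm{Var}(Y_{lj})\le C|\omega_j|_1^2.$$

Let $Z$ be a centered Gaussian matrix with the covariances of $Y$, and let $F$ be the distribution function of $|Z|_\infty$. We use three results, each valid when the variances are bounded below.

- The Kolmogorov distance between the laws of $|Y|_\infty$ and $|Z|_\infty$ is at most $C(L^6\log^7(dn)/n)^{1/6}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
- $F(y+a)-F(y)\le Ca\sqrt{\log d}$ for $a>0$ (ibid., Lemma A.1).
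- If $Z'$ is centered Gaussian and its covariances differ from those of $Z$ by at most $\Delta$, then the Kolmogorov distance between $|Z'|_\infty$ and $|Z|_\infty$ is at most $C\sqrt\Delta\log d$ (Chernozhukov et al., 2022, Proposition 2.1).

By the first two results and (B.5), the distribution function of $\sqrt{n\ell}\,|\widehat A-A|_\infty$ is uniformly within $o(1)$ of $F$.

*Step 3: the bootstrap.* By (B.3), each entry of $\widehat W_b-W_b$ is $O(\sqrt{\log T/n})$ on all but $C$ blocks. It is $O(\log T)$ on the others. Together with Step 1, this gives w.h.p.
$$\max_{l,j}\ n^{-1}\sum_b|(\widehat W_b\widehat\Omega-Y_b)_{lj}|\le(\log T)^Cn^{-1/2}.$$
By Hoeffding's inequality, w.h.p. all sample second moments of the $Y_b$ are within $(\log T)^Cn^{-1/2}$ of their expectations. The bootstrap covariances therefore differ from those of $Z$ by at most $(\log T)^Cn^{-1/2}$.

By the third result above, the bootstrap distribution function is uniformly within $o(1)$ of $F$, w.h.p. Since $F$ is continuous, the coverage statement follows. The bound on $C^*_{1-\tau}$ follows from the variance bound and the Gaussian maximal inequality. ∎

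**Proof of Theorem 3.** Work on the events of Lemmas 1 and 3. Put $I=[3,T]$, $D=A-A^\circ$ and $h^\top=D_{l\cdot}$. Define
$$a=\|h^\top x^{(t-1)}\|_{[2,T]},\qquad a'=\|h^\top Ax^{(t-2)}\|_I.$$
The least squares inequality and Lemma 3 give $a^2\le C\eta(|h|_2+a)$.

On the other hand,
$$h^\top x^{(t-1)}=h^\top\epsilon^{(t-1)}+h^\top Ax^{(t-2)}, \tag{B.6}$$
and $A^\top h$ is $2s^2$-sparse. Lemmas 1 and 3 give
$$2a^2\ge c|h|_2^2+a'^2-C\eta|h|_2(|h|_2+a').$$
Since $\eta\to0$, we get $|h|_2+a'\le Ca$. Therefore $|h|_2+a+a'\le C\eta$ for every row.

Now expand
$$\begin{aligned}G^\circ_{lj}={}&\langle\epsilon_l^{(t)},\epsilon_j^{(t-1)}\rangle_I+\langle D_{l\cdot}x^{(t-1)},\epsilon_j^{(t-1)}\rangle_I\\&+\langle\epsilon_l^{(t)},D_{j\cdot}x^{(t-2)}\rangle_I+\langle D_{l\cdot}x^{(t-1)},D_{j\cdot}x^{(t-2)}\rangle_I .\end{aligned}$$
The first term is $O(\sqrt{\log T/T})$. The second is $(D\Sigma)_{lj}+O(\eta^2)$, by (B.6) and Lemmas 1 and 3. The third is $O(\eta^2)$ by Lemma 3, and the fourth is $O(\eta^2)$ by the Cauchy–Schwarz inequality.

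Also $\Sigma^\circ=\Sigma+O(\eta)$. Thus
$$G^\circ-D\Sigma^\circ=O\big(\eta^2+\sqrt{\log T/T}\big),$$
and (B.1) finishes the proof. ∎

To reach the exact critical dimension, the trees of Example 1 must share their leaves. The next lemma arranges this. It uses the anticommuting matrices behind the signed hypercube of Huang (2019).

**Lemma B.1.** *Fix an integer $k_0\ge1$. For every $H$ there exist $N$, with $s^H\le N\le2^{s+1}s^{H(1+1/k_0)}$, and orthogonal $N\times N$ matrices $Q_1,\dots,Q_H$ with $s$-sparse rows, such that*
$$|Q_1\cdots Q_H|_\infty\le2^{k_0}s^{-H/2}.$$

**Proof.** For $i=1,\dots,s$, let
$$J_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(s-i)}.$$
These symmetric signed permutation matrices anticommute and square to the identity.

Let $q$ be the least integer with $2^q>s^{H(1+1/k_0)}$. For $v\in\mathbf F_2^q$, let $\Pi_v$ be the permutation matrix of translation by $v$. Given vectors $v(k,i)$, put
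$$Q_k=s^{-1/2}\sum_{i=1}^sJ_i\otimes\Pi_{v(k,i)}.$$
Then $Q_k$ is symmetric, $Q_k^2=I$, and $N=2^{s+q}$.

An entry of $s^{H/2}Q_1\cdots Q_H$ is bounded by the largest number of words $(i_1,\dots,i_H)$ that share the same sum $\sum_kv(k,i_k)$. Choose the $v(k,i)$ independently and uniformly. The sum is then a uniformly random linear map, applied to the indicator vector of the word in $\mathbf F_2^{Hs}$.

Any $2^{k_0}$ distinct words contain $k_0+1$ affinely independent ones. These have a common image with probability $2^{-qk_0}$. Since $s^{H(k_0+1)}2^{-qk_0}<1$, for some choice no $2^{k_0}$ words share a sum. ∎

**Proof of Theorem 4.** We first treat the subcritical bound. Take i.i.d. standard normal innovations and $\lfloor d/2\rfloor$ disjoint pairs of coordinates. In each pair, let the second coordinate load on the lag of the first with coefficient $\pm\sqrt{\log d/T}$. Give the signs independent uniform priors.

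Let $\Phi$ be the standard normal distribution function. Even if $x^{(0)}$ is revealed, Jensen's inequality shows that the Bayes error for each sign is at least $1-\Phi(\sqrt{\log d})=d^{-1/2+o(1)}$. The pairs are independent, so the probability of identifying all signs tends to zero.

Now suppose $\lambda\alpha_d>2\alpha+1$.

*Step 1: parameters.* Choose $a>0$, a real number $s_0\in(\rho^{-2},s)$ and an integer $k_0$ such that
$$a\log(\rho^2s_0)>2\alpha+1,\qquad a(1+1/k_0)\log s<\alpha_d .$$
Supercriticality makes this possible. Put
$$H=\lceil a\log T\rceil,\qquad \beta=H^{-\alpha},\qquad\theta=(1-\rho)\beta^2,$$
$$\pi=s_0^{-H},\qquad\Lambda=\rho^{-H}/\beta,\qquad M=T\lceil\log T\rceil.$$
Take $N$ and $Q_k$ from Lemma B.1, and write $U_k=Q_1\cdots Q_k$, with $U_0=I$. For large $T$,
$$(H+2)N\le d,\qquad|U_H|_\infty\le\sqrt\pi,\qquad\Lambda\sqrt\pi\le T^{-\alpha-1/2-c}. \tag{B.7}$$

*Step 2: the coefficients.* The model has layers $x_0,\dots,x_H$ and $y$, each in $\mathbf R^N$. Any remaining coordinates are independent standard normal noise. For $\sigma\in\{\pm1\}^N$, let
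$$x_H^{(t)}=\epsilon_H^{(t)},\qquad x_{k-1}^{(t)}=\rho Q_kx_k^{(t-1)}+\epsilon_{k-1}^{(t)},\qquad y_j^{(t)}=(\rho/2+\theta\sigma_j)x_{0,j}^{(t-1)}+\epsilon_{y,j}^{(t)}.$$
The coefficient matrix has $s$-sparse rows and spectral norm $\rho$. Its support does not depend on $\sigma$, and its non-zero entries are bounded away from zero.

*Step 3: the innovations.* Let $e_t$ contain independent $N(0,I_N)$ vectors $g_k^{(t)}$ for $0\le k\le H$, $\bar g_k^{(t)}$ for $0\le k<H$, $g_y^{(t)}$ and $\zeta^{(t)}$. For $k<H$, define
$$E_k^{(t)}=\sqrt{1-\beta^2}\,g_k^{(t)}+\beta\bar g_k^{(t-H)},\qquad F_k^{(t)}=E_k^{(t)}-\beta^{-1}\bar g_k^{(t-H)}.$$
These two Gaussian vectors are uncorrelated, hence independent. Put
$$w^{(t)}=\sum_{k<H}\rho^k\bar g_k^{(t-k)},\qquad X^{(t)}=\sum_{k<H}\rho^kF_k^{(t-k)}=\sum_{k<H}\rho^kE_k^{(t-k)}-\beta^{-1}w^{(t-H)}.$$
Each of the sequences $w$ and $X$ is i.i.d. over time. The sequence $X$ is independent of $E_0,\dots,E_{H-1}$, and $\mathrm{Var}(X_j^{(t)})\asymp\beta^{-2}$.

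Next we define rare, slowly varying switches. Let $z=\sqrt{2\log(1/\pi)}$. Let $f$ be the odd function with $f(v)=\min\{(v-z)_+,1\}$ for $v\ge0$, and put
$$S_j^{(t)}=f\Big(M^{-1/2}\sum_{v=0}^{M-1}\zeta_j^{(t-v)}\Big).$$
Each switch is symmetric and is non-zero with probability at most $\pi$. Finally, set
$$E_{H,j}^{(t)}=\big(1-(S_j^{(t)})^2\big)g_{H,j}^{(t)}-\Lambda S_j^{(t)}w_j^{(t)},$$
$$\epsilon_k^{(t)}=U_k^\top E_k^{(t)}\quad(0\le k\le H),\qquad\epsilon_{y,j}^{(t)}=g_{y,j}^{(t)}-\theta\sigma_jX_j^{(t-1)}.$$

*Step 4: white noise.* The sequences $\epsilon_0,\dots,\epsilon_{H-1},\epsilon_y$ are mutually independent and i.i.d. Gaussian, with covariance $I$ or $(1+O(\beta^2))I$.

The switches are centered and independent of all $g$ and $\bar g$, and $g_H$ appears in no other innovation. So $E_H$ is uncorrelated with those sequences at all leads and lags. Given the switches, the entries of $E_H$ are centered and independent over $j$ and $t$. Their variance is $1+O(\Lambda^2\pi)=1+o(1)$.

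Thus the innovations are strictly stationary white noise, and $|\Sigma-I|_2\to0$.

*Step 5: short range dependence.* Outside layer $H$, all innovations are Gaussian linear forms. In every layer $k<H$, the only positive lag is $H$, and its coefficient has norm $\beta$. In layer $y$, the absolute coefficients at positive lags sum to at most $\theta(1+\beta^{-1})/(1-\rho)\le2\beta$, and they vanish beyond lag $2H$. Since $\beta(1+2H)^\alpha\le3^\alpha$, these layers jointly satisfy condition 3, with a constant depending only on $m$ and $\alpha$.

For layer $H$, suppose the $\xi_j$ are independent and centered, with $\|\xi_j\|_q\le b\,\pi^{1/q}$ for $q=2$ and $q=m$. Rosenthal's inequality and (B.7) give
$$\Big\|\sum_j(U_H)_{ji}\xi_j\Big\|_m\le Cb\big(\pi^{1/2}+\pi^{1/m}|U_H|_\infty^{1-2/m}\big)\le Cb\sqrt\pi. \tag{B.8}$$
So the term $\Lambda Sw$ contributes $o(1)$ to $\|\epsilon_{H,i}^{(t)}\|_m$. The other term is conditionally Gaussian with variance at most one. The $m$ norm, and hence the dependence at lag zero, is therefore bounded.

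Now replace $e_{t-v}$, $v\ge1$, and mark the resulting variables with primes. We have $|S_j-S_j'|\le M^{-1/2}|\zeta_j-\zeta_j'|$, and the left side vanishes outside an event of probability $2\pi$. Splitting according to whether $|\zeta_j-\zeta'_j|\le H$ gives
$$\|S_j-S_j'\|_q\le CHM^{-1/2}\pi^{1/q}.$$
Moreover,
$$E_{H,j}-E_{H,j}'=(S_j'^2-S_j^2)g_{H,j}-\Lambda(S_j-S_j')w_j-\Lambda S_j'(w_j-w_j').$$
These differences are centered and independent over $j$. By (B.8), the dependence measure of layer $H$ at lag $v$ is at most
$$C\Lambda\sqrt\pi\,\big(HM^{-1/2}\mathbf 1_{v<M}+\mathbf 1_{v<H}\big).$$
It vanishes for $v\ge M$. By (B.7), its sum over $v\ge1$ is $O(H\Lambda\sqrt{\pi M})=o(M^{-\alpha})$. Hence all $2^N$ models belong to $\mathcal P$.

*Step 6: some switches stay on.* Call $j$ *frozen* if $S_j^{(t)}=1$ for $-H\le t\le T-1-H$. The $T$ moving sums involved share a Gaussian component of variance $1-o(1)$. What remains is independent of that component and consists of two partial sums of at most $T$ terms each. By Kolmogorov's inequality, it stays in $[-1,1]$ with probability at least $1-8T/M$.

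On that event, $j$ is frozen as soon as the shared component exceeds $z+2$. So $j$ is frozen with probability at least $\pi^{1+o(1)}$, independently over $j$. Since $N\ge s^H$ and $s_0<s$, the number $N^*$ of frozen indices tends to infinity in probability.

*Step 7: frozen signs cannot be seen.* The recursion gives $x_0^{(t)}=\sum_{k\le H}\rho^kE_k^{(t-k)}$. If $j$ is frozen, then $x_{0,j}^{(t-1)}=X_j^{(t-1)}$ for $1\le t\le T$. Consequently
$$y_j^{(t)}=(\rho/2+\theta\sigma_j)X_j^{(t-1)}+g_{y,j}^{(t)}-\theta\sigma_jX_j^{(t-1)}=(\rho/2)X_j^{(t-1)}+g_{y,j}^{(t)}.$$
No other observation involves $\sigma_j$.

Give $\sigma$ the uniform prior. Conditionally on the data and the switches, the frozen signs are independent and uniform. An estimator with $|B-A|_\infty<\theta$ identifies all of them. Under the prior, this has probability at most $\mathbf E2^{-N^*}\to0$. Since $\theta\asymp(\log T)^{-2\alpha}$, the theorem follows. ∎

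**Proof of Proposition 1.** Repeat the construction with three changes:

- replace $2\alpha+1$ by $2\alpha+1-2\nu$ in Step 1;
- multiply $\Lambda$ by $T^{-\nu}$;
- omit the factor $1-(S_j^{(t)})^2$ from $E_{H,j}^{(t)}$.

Then (B.7) and Steps 4–6 remain valid. Condition on the switches and take a frozen $j$. For $0\le t<T$,
$$x_{0,j}^{(t)}=T^{-\nu}X_j^{(t)}+(1-T^{-\nu})\sum_{k<H}\rho^kE_{k,j}^{(t-k)}+\rho^Hg_{H,j}^{(t-H)}.$$
The pairs $(x_{0,j}^{(t-1)},\epsilon_{y,j}^{(t)})$ are i.i.d. Gaussian with variances of order one. Their covariance has absolute value $\theta T^{-\nu}\mathrm{Var}(X_j^{(t)})\asymp T^{-\nu}$.

The least squares error in the equation for $y_j$ is therefore a term of order $T^{-\nu}$ plus $O_p(T^{-1/2})$. Since $\nu<1/2$, the claim follows. ∎
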